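# MOMENTUM GUIDANCE WITHOUT A DIMENSION PENALTY: THE CONVERGENCE RATE OF MAPS UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) methods fine-tune large models from function values alone, and Momentum-Aware Perturbation Sampling (MAPS) tilts their queries toward the optimizer's momentum. For an $m\times n$ parameter matrix and constant guidance strength, the existing guarantee for MAPS-LOZO-M has leading order $mn/\sqrt T$, whereas isotropic sampling achieves $\sqrt{mn/T}$. We prove that the unmodified algorithm, under the same assumptions on the objective, converges at rate $\widetilde O(\sqrt{mn/T})$. This holds for every fixed mixing coefficient below one, provided that the rank is bounded or the lazy interval is at least the rank. The proof shows that the momentum cannot align with a direction fixed in advance, even though it steers its own queries. We also prove that, for large $T$, no constant learning rate and perturbation radius give a better worst-case rate, up to logarithmic factors.

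## 1 INTRODUCTION

Backpropagation stores activations, which makes large language models expensive to fine-tune. ZO optimization avoids this cost by taking finite differences along random directions (Malladi et al., 2023). Its price is dimension dependence. With $mn$ parameters, ZO-SGD reduces the average squared gradient norm at rate $\sqrt{mn/T}$ (Ghadimi & Lan, 2013).

Recent methods give the directions more structure. LOZO and its momentum variant LOZO-M use rank-$r$ perturbations whose right factor is refreshed every $\nu$ steps (Chen et al., 2025). MAPS (Anonymous, 2026) mixes the normalized momentum into the left factor. Let $d=mr$, let $\beta$ be the momentum coefficient, and let $\widetilde\lambda$ be the expected guidance strength. Theorem 4.3 of that paper bounds the stationarity error of MAPS-LOZO-M by a constant times

$$
\frac{\sqrt{1+d\widetilde\lambda}}{(1-\beta)^{3/2}(1-\widetilde\lambda)}\sqrt{\frac{\Delta_0Lmn^2\sigma^2}{rT}}+\frac{(1+d\widetilde\lambda)\Delta_0Lmn\nu}{(1-\beta)^3(1-\widetilde\lambda)T}. \tag{1}
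$$

Here $\Delta_0$, $L$ and $\sigma^2$ bound the initial gap, the smoothness and the gradient variance. For constant $\widetilde\lambda$, the iteration count implied by (1) is quadratic in the number of parameters.

The factor $1+d\widetilde\lambda$ cannot be removed by a better one-step estimate. If the momentum points along the gradient noise, a guided query does inflate the variance by this factor. The question is whether the algorithm can stay in such a state. Since the momentum determines the queries that update it, it might reinforce a bad direction indefinitely.

We show that it does not. The analysis has three components. **(1) An alignment bound** shows that the momentum must keep turning in order to maintain its norm. **(2) A transfer argument** applies this bound to gradient noise that changes with the iterate. **(3) A refresh-aware descent argument** accounts for the momentum lost when the subspace changes.

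Our contributions are the following:

- We replace $d$ in $1+d\widetilde\lambda$ by a quantity that is polylogarithmic in the dimension when $r=O(1)$ or $\nu\ge r$, and we remove a further factor $n/r$. The iteration count drops from quadratic to nearly linear in $mn$.
- We prove a lower bound for MAPS-LOZO-M that matches the leading term up to logarithms in the same regime.
- We give a second bound, without logarithms, that improves both terms of (1) throughout the parameter range of (1).

## 2 RELATED WORK

**Zeroth-Order Optimization.** Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017) analyze isotropic two-point estimators. The guarantee for LOZO has leading order $\sqrt{mn^2/(rT)}$ (Chen et al., 2025), and (1) inherits this dependence.

**Guided Perturbation Sampling.** Guided ES samples near surrogate gradients (Maheswaranathan et al., 2019), and ZO-AdaMU puts momentum into the perturbation (Jiang et al., 2024). ConMeZO (Behric et al., 2026) uses a sampler very close to that of MAPS. Its analysis is noiseless, its descent lemma depends on the unknown alignment of the momentum, and its global rate is obtained with guidance switched off. Meier et al. (2019) and Cheng et al. (2021) spend a separate query on a prior direction, which lets alignment accumulate. Ryabchenko et al. (2026) use directional hints as control variates with exact function values. For the stochastic MAPS dynamics, (1) is the best earlier guarantee that we know.

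**Lower Bounds.** Drori & Shamir (2020) show that the rate of first-order SGD is tight even for convex objectives with Gaussian noise. Our lower bound is of this algorithm-specific kind. Xia & Yuan (2026) prove that the dimension and accuracy costs multiply for arbitrary ZO algorithms. Their model assumes Lipschitz rather than smooth sample functions, so their theorem does not apply to the class studied here.

## 3 PRELIMINARIES

As in the theorem that we improve, we consider one matrix block $X\in\mathbb R^{m\times n}$ and the objective $f(X)=\mathbb E_\xi F(X;\xi)$. Norms are Frobenius norms. We write $[Y]=Y/\|Y\|$, with $[0]=0$, and set $d=mr$ and $h=1-\beta\in(0,1]$. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $T=K\nu$. Step $t\in\{0,\dots,T-1\}$ belongs to the period that starts at $\underline t=\nu\lfloor t/\nu\rfloor$. The right factor $V_t\in\mathbb R^{n\times r}$ is drawn at the start of each period and held fixed within it. Each step draws a sample $\xi_t$, a standard Gaussian $U_t\in\mathbb R^{m\times r}$, and a gate $b_t\in\{0,1\}$ with $\mathbb Eb_t\le pq$. The gate combines the block ratio $p$, the activation probability $q$ and the warmup. All draws are independent.

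MAPS-LOZO-M transports its momentum by $\bar N_t=N_{t-1}Q_t$, where $Q_t=V_{t-1}^\top V_t/n$, $Q_0=I$ and $N_{-1}=0$. Given a mixing coefficient $\lambda_{\max}$ and a threshold $\epsilon$, it samples

$$
S_t=\sqrt{1-\lambda_t}\,U_t+\sqrt{\lambda_td}\,P_t,\qquad P_t=\mathbf 1\{\|\bar N_t\|>\epsilon\}[\bar N_t],\qquad \lambda_t=\lambda_{\max}b_t\mathbf 1\{\|\bar N_t\|>\epsilon\}.
$$

It then performs the update

$$
c_t=\frac{F(X_t+\mu S_tV_t^\top;\xi_t)-F(X_t-\mu S_tV_t^\top;\xi_t)}{2\mu},\qquad N_t=\beta\bar N_t+hc_tS_t,\qquad X_{t+1}=X_t-\frac\eta rN_tV_t^\top .
$$

We set $\widetilde\lambda=pq\lambda_{\max}$ and use the same error measure as (1):

$$
\mathrm{Err}_T=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_{k\nu})\|^2 .
$$

## 4 METHODOLOGY

### 4.1 Why the momentum does not align

When $\lambda_{\max}<1$, every increment $c_tS_t$ has a fresh Gaussian component. If the increment is small relative to the momentum, the momentum shrinks by a factor of $1-h/2$ or more. If it is not small, the momentum turns and loses part of its old direction. The norm cannot shrink for long, because it is rarely huge and guidance stops below $\epsilon$.

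To capture both cases, we multiply the squared cosine with a test direction by a small power of the momentum norm. This potential contracts up to a small additive error, whatever scalar $c_t$ is returned. We therefore never need to describe the feedback from $S_t$ to $c_t$.

### 4.2 Moving noise and changing subspaces

The noise depends on the iterate, so it is not a fixed test direction. We freeze it one memory length in the past and control the difference by smoothness. A refresh can distort the momentum abruptly, which we handle by conditioning on all right factors and following the momentum after its future transports. Finally, an auxiliary sequence credits each gradient estimate with its expected total effect on later iterates.

### 4.3 Theoretical analysis

We use the two assumptions of Anonymous (2026).

**Assumption 4.1.** *Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient. For all $X$, $\mathbb E_\xi\nabla F(X;\xi)=\nabla f(X)$ and $\mathbb E_\xi\|\nabla F(X;\xi)-\nabla f(X)\|^2\le\sigma^2$. Also $f(X_0)-\inf f\le\Delta_0$, where $\Delta_0>0$.*

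**Assumption 4.2.** *Each right factor satisfies $V^\top V=nI_r$ and $\mathbb E[VV^\top]=rI_n$.*

For $\lambda_{\max}<1$ and $\epsilon>0$, define

$$
\Lambda=\log\big(3mn(1+\sigma/\epsilon)\big),\qquad H=\frac{h^{-1}+\Lambda}{h(1-\lambda_{\max})},\qquad \chi=1+r\min\Big\{1,\frac{H\Lambda}\nu\Big\},
$$

$$
\kappa=1+\widetilde\lambda\chi^2H,\qquad J=\chi H\Lambda .
$$

Here $H$ bounds the memory length of the momentum direction, $\chi$ is the cost of refreshes, and $\kappa$ replaces $1+d\widetilde\lambda$.

**Theorem 4.3 (Convergence of MAPS-LOZO-M).** *Let Assumptions 4.1 and 4.2 hold, with $\lambda_{\max}<1$ and $\epsilon>0$. For $\eta$ and $\mu$ chosen as in Theorem B.5,*

$$
\mathrm{Err}_T\le\frac C{1-\widetilde\lambda}\left(\sqrt{\frac{\kappa\,\Delta_0Lmn\sigma^2}T}+\frac{\Theta\,\Delta_0Lmn}T\right),\qquad \Theta=\frac{1+\nu\sqrt{\kappa/d}}{(1-\beta)^2}+\sqrt{\widetilde\lambda}\,J. \tag{2}
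$$

*The bound also holds with $(\kappa,J)$ replaced by $(1+d\widetilde\lambda,0)$. This second version needs only $\widetilde\lambda<1$ and $\epsilon\ge0$.*

**Theorem 4.4 (Lower bound).** *Fix $m,n,r,\nu,\beta,p,q$, $\lambda_{\max}<1$, $\epsilon>0$, a law of $V$ satisfying Assumption 4.2, and $L,\Delta_0,\sigma>0$. There is $T_0$ such that, for every $T=K\nu\ge T_0$ and all $\eta,\mu>0$, some convex instance satisfying Assumption 4.1 has*

$$
\mathrm{Err}_T\ge\frac1{C\kappa}\sqrt{\frac{\Delta_0Lmn\sigma^2}T}.
$$

Appendices A–C contain the proofs. Fix $\beta$ and $\lambda_{\max}<1$, and suppose that $r=O(1)$ or $\nu\ge r$. Then $\kappa$ and $J$ are bounded by powers of $\Lambda$, and (2) becomes

$$
\mathrm{Err}_T=\widetilde O\left(\sqrt{\frac{\Delta_0Lmn\sigma^2}T}+\frac{\Delta_0Lmn\,(1+\nu/\sqrt{mr})}T\right).
$$

For constant $\widetilde\lambda$, the leading term improves on (1) by $\sqrt{mn}$ up to logarithms, and Theorem 4.4 rules out any further polynomial improvement. The search grids of Anonymous (2026) have $\lambda_{\max}\le0.5$, $r\le8$ and $\nu\ge50$, so they satisfy these conditions.

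We have not optimized constants or logarithms, and for blocks of moderate size the second version may be the smaller bound. That version has $\Theta\le3\nu/h^2$. Up to absolute constants, it improves the two terms of (1) by factors $\sqrt{n/r}\,h^{-3/2}$ and $(1+d\widetilde\lambda)/h$, respectively.

## 5 CONCLUSION

The momentum in MAPS forgets its direction quickly enough that guidance changes the leading worst-case rate by at most logarithmic factors. This holds for fixed $\beta$ and $\lambda_{\max}<1$, whenever $r=O(1)$ or $\nu\ge r$. We have not determined the sharp dependence on $1-\beta$, the rate at $\lambda_{\max}=1$, or the sharp rank dependence when $\nu\ll r$. Like (1), our results concern a single block.

## A ALIGNMENT OF THE MOMENTUM

Let $\mathcal F_t$ be generated by $V_t$ and all draws before step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all right factors, including future ones. Then $U_t$ is independent of $\mathcal G_t$. By Assumption 4.2, $Q_t$ has operator norm at most one, and $Q_t=I$ except at refreshes.

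This appendix assumes $\lambda_{\max}<1$ and $\epsilon>0$. It does not use the formula for $c_t$. We read $0/0$ as $0$.

**Lemma A.1.** *Let $\|A\|\le1$ and $a,b\in\mathbb R$. For any $Y,Z$, put $a_0=\|aY\|$ and $b_0=\|bZ\|$. Then*

$$
\langle A,[aY+bZ]\rangle^2\le\frac{4a_0^2}{4a_0^2+b_0^2}\langle A,[Y]\rangle^2+4\langle[Y],[Z]\rangle^2+4\langle A,[Z]\rangle^2 .
$$

*Proof.* Put $\iota=\langle[Y],[Z]\rangle$. The claim is immediate if $a_0b_0=0$ or $\iota^2\ge1/4$. Otherwise, $2|\iota|a_0b_0\le2\iota^2a_0^2+b_0^2/2$ gives

$$
\|aY+bZ\|^2\ge(1-2\iota^2)(a_0^2+b_0^2/4)+b_0^2/4 .
$$

By Cauchy–Schwarz, the left side of the claim is at most

$$
\frac{a_0^2\langle A,[Y]\rangle^2}{(1-2\iota^2)(a_0^2+b_0^2/4)}+4\langle A,[Z]\rangle^2 .
$$

Finally, $(1-2\iota^2)^{-1}\le1+4\iota^2$ for $\iota^2\le1/4$. □

Set $R=\epsilon e^{8\Lambda}$ and $H_0=2^{12}H$. For $\alpha\in\{1,r\}$, define

$$
\tau=\frac2{\alpha hH_0}=\frac{1-\lambda_{\max}}{2^{11}\alpha(h^{-1}+\Lambda)},\qquad w_\alpha(N)=\min\{\|N\|/R,1\}^\tau .
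$$

In the next two lemmas, fix a step and write $N=\bar N_t$, $N'=N_t$ and $U=U_t$. For $N\ne0$, put

$$
z=\frac{hc_t\sqrt d}{\|N\|},\qquad \theta=\frac{\sqrt{1-\lambda_t}\,|z|}{1+\sqrt{\lambda_t}\,|z|}.
$$

The momentum update then reads

$$
N'=(\beta+\sqrt{\lambda_t}\,z)N+\sqrt{1-\lambda_t}\,z\,\|N\|\,U/\sqrt d. \tag{3}
$$

**Lemma A.2.** *If $0<\|N\|\le R$ and $\|U\|^2\le3d$, then*

$$
w_\alpha(N')\le e^{-1/(\alpha H_0)}\Big(1+\frac{\theta^2}{16\alpha}\Big)w_\alpha(N).
$$

*Proof.* Put $W=e^{\tau h/2}w_\alpha(N')/w_\alpha(N)$. We must show $W\le1+\theta^2/(16\alpha)$. Since $\|S_t\|\le\sqrt{\|U\|^2+d}\le2\sqrt d$, we have $W\le e^{\tau h/2}(\beta+2|z|)^\tau$. Also $\theta^2\ge(1-\lambda_{\max})\min\{z^2,1\}/4$, so

$$
\log\Big(1+\frac{\theta^2}{16\alpha}\Big)\ge\frac{1-\lambda_{\max}}{128\alpha}\min\{z^2,1\}=16\tau(h^{-1}+\Lambda)\min\{z^2,1\}.
$$

There are four cases.

- If $|z|\le h/4$, then $W\le e^{\tau h/2}(1-h/2)^\tau\le1$.
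- If $h/4<|z|\le1$, then $\log W\le\tau h/2+2\tau|z|\le16\tau z^2/h$.
- If $|z|>1$ and $\lambda_t>0$, then $\|N\|>\epsilon$. Hence $\log W\le\tau h/2+\tau\log(R/\epsilon)\le16\tau\Lambda$.
- If $|z|>1$ and $\lambda_t=0$, then $\theta=|z|$. Hence $W\le(5|z|)^\tau\le1+5\tau|z|\le1+\theta^2/(16\alpha)$. □

For $\|A\|\le1$ and $Q\in\mathbb R^{r\times r}$, define

$$
\phi_{A,Q}(N)=\langle A,[NQ]\rangle^2,\qquad A^Q=\sqrt r\,A[Q]^\top,\qquad \phi^+_{A,Q}(N)=\phi_{A,Q}(N)+\langle A^Q,[N]\rangle^2 .
$$

Note that $\phi_{A,Q}\le1$, $\|A^Q\|^2\le r$ and $\phi^+_{A,Q}\le2r$.

**Lemma A.3.** *Let $A$ and $Q$ be $\mathcal G_t$-measurable. Let $(\phi,\alpha,d')$ be one of*

$$
(\phi_{A,I},\,1,\,d),\qquad(\phi^+_{A,Q},\,1,\,m),\qquad(\phi_{A,Q},\,r,\,m).
$$

*On the event $\|N\|\le R$,*

$$
\mathbb E[w_\alpha(N')\phi(N')\mid\mathcal G_t]\le e^{-1/(\alpha H_0)}w_\alpha(N)\phi(N)+C/d'.
$$

*Proof.* Condition on $\mathcal G_t$. We may assume $Q\ne0$, since the potentials vanish at $Q=0$. Let $\mathcal E_Q$ be the event $\frac12\le\|UQ\|^2/(m\|Q\|^2)\le\frac32$. The variance of $\|UQ\|^2$ is $2m\|Q^\top Q\|^2$. Chebyshev's inequality therefore gives $\Pr(\mathcal E_Q^c)\le8/m$ and $\Pr(\mathcal E_I^c)\le8/d$. For fixed $\|B\|\le1$,

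$$
\mathbb E\big[\mathbf 1_{\mathcal E_Q}\langle B,[UQ]\rangle^2\big]\le\frac{2\|BQ^\top\|^2}{m\|Q\|^2}.
$$

This is at most $2/m$, and at most $2/d$ when $Q=I$. Consequently

$$
u_{A,Q}=4\langle[NQ],[UQ]\rangle^2+4\langle A,[UQ]\rangle^2+\mathbf 1_{\mathcal E_Q^c}
$$

satisfies $\mathbb Eu_{A,Q}\le C/m$ and $\mathbb Eu_{A,I}\le C/d$. For the three potentials, let $u$ be $u_{A,I}$, $\ u_{A,Q}+ru_{[A^Q],I}$ and $u_{A,Q}$, respectively. In each case $\mathbb Eu\le C/d'$.

If $N=0$, then $N'$ is a multiple of $U$, so $\phi(N')\le u$ and the lemma follows. Otherwise, put $y=r\|[N]Q\|^2/\|Q\|^2\in[0,r]$ and $s=\theta^2/8$. Multiply (3) by $Q$ and apply Lemma A.1. On $\mathcal E_Q$ we have $yb_0^2\ge4sa_0^2$, and off this event $u_{A,Q}\ge1$. Thus in all cases

$$
\phi_{A,Q}(N')\le\frac y{y+s}\phi_{A,Q}(N)+u_{A,Q}. \tag{4}
$$

We claim that all three potentials satisfy

$$
\phi(N')\le\frac{\phi(N)}{1+\theta^2/(16\alpha)}+u. \tag{5}
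$$

For the first, use (4) with $Q=I$ and $y=1$. For the third, use $y\le r$. For the second, note that $\langle A^Q,[N]\rangle^2=y\,\phi_{A,Q}(N)$. After applying (4) to both summands, it remains to check

$$
\frac y{y+s}+\frac y{1+s}\le\frac{1+y}{1+s/2}.
$$

If $y\le1$, the left side is at most $(1+y)/(1+s)$. If $y>1$, the inequality is equivalent to $(y-2)s/(y+s)\le ys/(1+s)$, which holds.

On $\mathcal E_I$, combine (5) with Lemma A.2 and $w_\alpha\le1$. The complement contributes at most $(8/d)\sup\phi\le C/d'$. □

**Proposition A.4 (Alignment bound).** *Let $J_0=\lceil H_0\Lambda\rceil$. Define a time $t^-\le t$ and a number $k_t$ as follows.*

- *(a) If $t-\underline t\ge J_0$, let $t^-=t-J_0$ and $k_t=H$.*
- *(b) If $t-\underline t<J_0\le\nu$, let $t^-=\max\{\underline t-J_0,0\}$ and $k_t=rH$.*
- *(c) If $\nu<J_0$, let $t^-=\max\{t-rJ_0,0\}$ and $k_t=r^2H$.*

*Let $\Omega_t$ be the event that $\|\bar N_j\|\le R$ for all $t^-\le j<t$. For every $\mathcal G_{t^-}$-measurable $A$,*

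$$
d\,\mathbb E\big[\mathbf 1_{\Omega_t}\langle A,P_t\rangle^2\mid\mathcal G_{t^-}\big]\le Ck_t\|A\|^2 .
$$

*Moreover, $t-t^-\le CJ$ and $\sum_{t<T}k_t\le CT\chi^2H$.*

*Proof.* By scaling, assume $\|A\|=1$. We choose a potential $\phi_j$ for each $j\in[t^-,t]$.

- In case (a), take $\alpha=1$ and $\phi_j=\phi_{A,I}$.
- In case (b), take $\alpha=1$. Use $\phi_j=\phi^+_{A,Q_{\underline t}}$ for $j<\underline t$, and $\phi_j=\phi_{A,I}$ for $j\ge\underline t$.
- In case (c), take $\alpha=r$ and $\phi_j=\phi_{A,Q_{j+1}\cdots Q_t}$.

In every case $\phi_t=\phi_{A,I}$ and $\phi_{j+1}(\bar N_{j+1})\le\phi_j(N_j)$. Here we use that $(t^-,t]$ contains no refresh in case (a), and none other than $\underline t$ in case (b). Transport does not increase the norm, so $w_\alpha(\bar N_{j+1})\le w_\alpha(N_j)$. By Lemma A.3, the quantity

$$
\Phi_j=w_\alpha(\bar N_j)\,\phi_j(\bar N_j)\,\mathbf 1\{\|\bar N_i\|\le R\text{ for }t^-\le i<j\}
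$$

satisfies $\mathbb E[\Phi_{j+1}\mid\mathcal G_j]\le e^{-1/(\alpha H_0)}\Phi_j+C/d'$, with $d'=d$ in case (a) and $d'=m$ otherwise.

If $t^-=0$, then $\Phi_{t^-}=0$. Otherwise $t-t^-\ge\alpha J_0$, so the initial value is multiplied by at most $e^{-\Lambda}\le1/d$ and contributes at most $2/d'$. Summing the geometric series gives

$$
\mathbb E[\Phi_t\mid\mathcal G_{t^-}]\le C\alpha H/d'=Ck_t/d .
$$

When $P_t\ne0$, we have $w_\alpha(\bar N_t)\ge e^{-8\tau\Lambda}\ge1/2$. This proves the first claim.

If $\nu\ge J_0$, then $t-t^-\le2J_0$ and the average of $k_t$ is at most $H(1+rJ_0/\nu)\le C\chi H$. If $\nu<J_0$, then $r\le C\chi$. The remaining claims follow. □

## B CONVERGENCE ANALYSIS

Sums run over $0\le t<T$ unless indicated otherwise. Put $\rho=r/n$. Let $\rho_t=\rho$ when $t$ is a positive multiple of $\nu$, and $\rho_t=1$ otherwise. By Assumption 4.2, any $Y$ determined before step $t$ satisfies

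$$
\mathbb E\|YQ_t\|^2=\rho_t\,\mathbb E\|Y\|^2. \tag{6}
$$

Define the weights

$$
\omega=\frac{1-\beta^\nu}{1-\rho\beta^\nu},\qquad \omega_t=1-\beta^{\underline t+\nu-t}(1-\rho\omega).
$$

They satisfy $\omega_t=h+\beta\rho_{t+1}\omega_{t+1}$ and $h\le\omega_t\le\omega\le1$. Since $1-\beta^i\ge(i/\nu)(1-\beta^\nu)$ for $1\le i\le\nu$, their average over a period is at least $\omega/2$.

Let $\gamma=Lmn\eta\omega$ be the effective step size, and let $\mu_0=L\mu nd$. Write

$$
g_t=\nabla f(X_t)V_t,\qquad \hat g_t=c_tS_t,\qquad \bar g_t=\mathbb E_t\hat g_t,\qquad \Gamma_t=\mathbb E_t\langle g_t,S_t\rangle^2 .
$$

With $\zeta=\nabla F-\nabla f$, we track four totals:

$$
\Gamma=\sum(\mathbb E\Gamma_t+\mu_0^2),\qquad \Xi=\sum\mathbb E\langle\zeta(X_t;\xi_t)V_t,S_t\rangle^2,
$$

$$
\mathcal M=\frac1d\sum\mathbb E\|\hat g_t\|^2,\qquad \mathcal D=nL^2\sum\mathbb E\|X_t-X_{\underline t}\|^2 .
$$

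They are finite by induction on $t$, because $\nabla f$ grows at most linearly. Lemma B.1 and the unrolling step of Lemma B.2 adapt calculations from Appendix B of Anonymous (2026).

**Lemma B.1.** *For $\mathcal F_t$-measurable $A$,*

$$
(1-\widetilde\lambda)\|A\|^2\le\mathbb E_t\langle A,S_t\rangle^2\le\|A\|^2+\widetilde\lambda d\langle A,P_t\rangle^2. \tag{7}
$$

*Moreover,*

$$
\langle g_t,\bar g_t\rangle\ge\tfrac34\Gamma_t-C\mu_0^2,\qquad \|\bar g_t\|^2\le Cd(\Gamma_t+\mu_0^2),\qquad \mathcal M\le C(\Gamma+\Xi). \tag{8}
$$

*Proof.* Given $\mathcal F_t$ and $b_t$, the variable $\langle A,S_t\rangle$ is Gaussian with second moment $(1-\lambda_t)\|A\|^2+\lambda_td\langle A,P_t\rangle^2$. This gives (7). Its fourth moment is at most three times the square of its second moment. Under the same conditioning, $\|S_t\|^{2i}$ has mean at most $Cd^i$ for $i\le3$. By Cauchy–Schwarz,

$$
\mathbb E_t[\langle A,S_t\rangle^2\|S_t\|^2]\le Cd\,\mathbb E_t\langle A,S_t\rangle^2. \tag{9}
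$$

Smoothness gives $c_t=\langle g_t+\zeta(X_t;\xi_t)V_t,S_t\rangle+e_t$ with $|e_t|\le L\mu n\|S_t\|^2/2$. Thus $\mathbb E_te_t^2\le C\mu_0^2$ and $\mathbb E_t[e_t^2\|S_t\|^2]\le Cd\mu_0^2$. The noise is centered, so $\bar g_t=\mathbb E_t[(\langle g_t,S_t\rangle+e_t)S_t]$. The first two bounds in (8) follow from Young's inequality and Cauchy–Schwarz. The third follows from (9), applied to $g_t$ and, for each value of $\xi_t$, to $\zeta(X_t;\xi_t)V_t$. □

**Lemma B.2.** *We have*

$$
\sum\mathbb E\|N_t\|^2\le4\omega^2d\,\mathcal M,\qquad \mathcal D\le\frac{C\gamma^2}d\Big(\frac\nu{h^2}\mathcal M+\nu^2\Gamma\Big).
$$

*Proof.* Any $i$ consecutive positive times contain at least $\lfloor i/\nu\rfloor$ refreshes. By (6) and Minkowski's inequality,

$$
(\mathbb E\|N_t\|^2)^{1/2}\le\sum_{i=0}^th\beta^i\rho^{\lfloor i/\nu\rfloor/2}(\mathbb E\|\hat g_{t-i}\|^2)^{1/2}.
$$

The coefficients sum to at most $(1-\beta^\nu)/(1-\sqrt\rho\,\beta^\nu)\le2\omega$. Young's convolution inequality gives the first claim.

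Within a period,

$$
\sum_{j=\underline t}^{t-1}N_j=\frac{\beta(1-\beta^{t-\underline t})}h\bar N_{\underline t}+\sum_{j=\underline t}^{t-1}(1-\beta^{t-j})\hat g_j .
$$

Each factor $1-\beta^i$ here is at most $\omega$. Split $\hat g_j$ into $\bar g_j$ and a martingale difference. The expected squared norm of the sum is then at most

$$
3\omega^2\Big(h^{-2}\mathbb E\|\bar N_{\underline t}\|^2+\sum_{j=\underline t}^{\underline t+\nu-1}\big(\mathbb E\|\hat g_j\|^2+\nu\,\mathbb E\|\bar g_j\|^2\big)\Big).
$$

Multiply by $(nL\eta/r)^2=\gamma^2/(\omega d)^2$, sum over $t$, and use the first claim and (8). □

**Lemma B.3 (Transfer to moving directions).** *Let $\psi(X;\xi)\in\mathbb R^{m\times n}$ satisfy $\mathbb E_\xi\|\psi(X;\xi)\|^2\le v^2\le\sigma^2$ and $\mathbb E_\xi\|\psi(X;\xi)-\psi(Y;\xi)\|^2\le L^2\|X-Y\|^2$ for all $X,Y$. For all $\eta,\mu>0$, the sum $\Xi_\psi=\sum\mathbb E\langle\psi(X_t;\xi_t)V_t,S_t\rangle^2$ satisfies*

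$$
\Xi_\psi\le2(1+d\widetilde\lambda)(Trv^2+\mathcal D). \tag{10}
$$

*If $\lambda_{\max}<1$ and $\epsilon>0$, it also satisfies*

$$
\Xi_\psi\le C\Big(\kappa(Trv^2+\mathcal D)+\widetilde\lambda\gamma^2J^2\mathcal M+\frac{v^2}{\sigma^2}\frac{\mathcal M}d\Big). \tag{11}
$$

*Proof.* We may assume $v>0$. The factor $V_t$ is independent of $X_j$ for $j\le\underline t$. For such $j$, Assumption 4.2 gives $\mathbb E\|\psi(X_j;\xi_t)V_t\|^2\le rv^2$. Comparing $X_t$ with $X_{\underline t}$ yields

$$
\sum\mathbb E\|\psi(X_t;\xi_t)V_t\|^2\le2(Trv^2+\mathcal D). \tag{12}
$$

Together with (7), this proves (10). It also proves (11) when $\chi^2H\ge d$. Assume therefore that $\chi^2H<d$. Since $\Lambda\le H$, this implies $J\le d^2$.

By (7) and (12), it remains to bound $\widetilde\lambda d\sum\mathbb E\langle\psi(X_t;\xi_t)V_t,P_t\rangle^2$. Put $A_t=\psi(X_{t^-};\xi_t)V_t$. This quantity is at most $2\widetilde\lambda$ times the sum of the following three terms.

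*Movement of the iterate.* Since $t-t^-\le CJ$, Cauchy–Schwarz and Lemma B.2 give

$$
dnL^2\sum\mathbb E\|X_t-X_{t^-}\|^2\le\frac{C\gamma^2J^2}{\omega^2d}\sum\mathbb E\|N_t\|^2\le C\gamma^2J^2\mathcal M .
$$

*The frozen direction on $\Omega_t$.* The sample $\xi_t$ is independent of $\mathcal G_t$, so Proposition A.4 applies for each of its values. In cases (b) and (c), $t^-\le\underline t$, and hence $\mathbb E\|A_t\|^2\le rv^2$. In case (a), $V_t=V_{t^-}$ and $t\mapsto t^-$ is injective, so (12) bounds the total of $\mathbb E\|A_t\|^2$. Therefore

$$
d\sum\mathbb E\big[\mathbf 1_{\Omega_t}\langle A_t,P_t\rangle^2\big]\le C\chi^2H(Trv^2+\mathcal D).
$$

*The frozen direction off $\Omega_t$.* We have $\mathbb E_{\xi_t}\|A_t\|^2\le nv^2$ and $R\ge(mn)^8\sigma$. A union bound, Markov's inequality and Lemma B.2 give

$$
d\sum\mathbb E\big[\mathbf 1_{\Omega_t^c}\|A_t\|^2\big]\le\frac{Cdnv^2J}{R^2}\sum\mathbb E\|\bar N_t\|^2\le\frac{Cd^4nv^2\mathcal M}{(mn)^{16}\sigma^2}\le\frac{Cv^2}{\sigma^2}\frac{\mathcal M}d .
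$$

Adding these bounds proves (11). □

We next modify the usual auxiliary sequence for momentum methods (see, e.g., Liu et al., 2020) to allow for refreshes. Let $M_t=N_tV_t^\top$ and $M_{-1}=0$. Let $\Pi_t=V_tV_t^\top/n$ when $t$ is a positive multiple of $\nu$, and $\Pi_t=I$ otherwise. Then $M_t=\beta M_{t-1}\Pi_t+h\hat g_tV_t^\top$. Define

$$
Z_t=X_t-\frac{\eta\beta\rho_t\omega_t}{rh}M_{t-1}.
$$

The recursion for $\omega_t$ gives $Z_{t+1}=X_t-\frac{\eta\omega_t}{rh}M_t$. Hence

$$
\delta_t:=Z_{t+1}-Z_t=-\frac{\eta\omega_t}r\Big(\hat g_tV_t^\top+\frac\beta hM_{t-1}(\Pi_t-\rho_tI)\Big). \tag{13}
$$

The last term is centered given the draws before step $t$, and those draws determine $Z_t$. For $G_t=\nabla f(Z_t)$ or $G_t=Z_t$, it follows that

$$
\mathbb E\langle G_t,\delta_t\rangle=-\frac{\eta\omega_t}r\,\mathbb E\langle G_tV_t,\bar g_t\rangle. \tag{14}
$$

**Lemma B.4 (Descent).** *The weighted total $\Gamma^\omega=\sum\omega_t(\mathbb E\Gamma_t+\mu_0^2)$ satisfies*

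$$
\Gamma^\omega\le\frac{2r\Delta_0}\eta+C\omega\Big(T\mu_0^2+\Big(\gamma+\frac{\gamma^2}{h^2}\Big)\mathcal M+\frac\gamma h\Gamma\Big).
$$

*Proof.* Smoothness gives $\|\nabla f(Z_t)V_t-g_t\|\le\gamma\|N_{t-1}\|/(dh)$. By (8) and Young's inequality,

$$
\langle\nabla f(Z_t)V_t,\bar g_t\rangle\ge\frac12\Gamma_t-C\mu_0^2-\frac{C\gamma^2}{dh^2}\|N_{t-1}\|^2. \tag{15}
$$

To bound $\delta_t$, write $N_t=N_t^{(1)}+N_t^{(2)}$, where both parts start at zero and

$$
N_t^{(1)}=\beta N_{t-1}^{(1)}Q_t+h(\hat g_t-\bar g_t),\qquad N_t^{(2)}=\beta N_{t-1}^{(2)}Q_t+h\bar g_t .
$$

Use (6), with orthogonality for the first part and convexity for the second:

$$
\mathbb E\|N_t^{(1)}\|^2\le\rho_t\mathbb E\|N_{t-1}^{(1)}\|^2+h^2\mathbb E\|\hat g_t\|^2,\qquad \mathbb E\|N_t^{(2)}\|^2\le\rho_t\mathbb E\|N_{t-1}^{(2)}\|^2+h\,\mathbb E\|\bar g_t\|^2 .
$$

Summing gives $\sum(1-\rho_t)\mathbb E\|N_{t-1}\|^2\le Cd(h^2\mathcal M+h\Gamma)$. Since $\Pi_t$ is a projection with mean $\rho_tI$,

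$$
\mathbb E\|M_{t-1}(\Pi_t-\rho_tI)\|^2=n\rho_t(1-\rho_t)\,\mathbb E\|N_{t-1}\|^2 .
$$

Equation (13) now yields

$$
L\sum\mathbb E\|\delta_t\|^2\le\frac{C\eta\omega\gamma}r\Big(\mathcal M+\frac\Gamma h\Big).
$$

Finally, smoothness and $Z_0=X_0$ imply $-\Delta_0\le\sum\mathbb E\big[\langle\nabla f(Z_t),\delta_t\rangle+\frac L2\|\delta_t\|^2\big]$. Substitute (14), (15) and Lemma B.2. □

**Theorem B.5 (Full form of Theorem 4.3).** *There is an absolute constant $C_0$ with the following property. Under the hypotheses of either version of Theorem 4.3, if $\gamma\le1/(C_0\Theta)$, then*

$$
\mathrm{Err}_T\le\frac C{1-\widetilde\lambda}\Big(\frac{\Delta_0Lmn}{\gamma T}+\gamma\kappa\sigma^2+L^2\mu^2m^2n^2r\Big). \tag{16}
$$

*In particular, (2) holds for*

$$
\eta=\frac1{Lmn\omega}\Big(C_0\Theta+\sqrt{\frac{\kappa\sigma^2T}{\Delta_0Lmn}}\Big)^{-1},\qquad 0<\mu^2\le\frac{\Delta_0}{LmnrT}.
$$

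*Proof.* Take $C_0\ge1$. The constants $C$ below do not depend on it. The step size condition gives

$$
\gamma\le h^2/C_0,\qquad \gamma\nu\sqrt{\kappa/d}\le h^2/C_0,\qquad \widetilde\lambda\gamma^2J^2\le C_0^{-2}.
$$

By Lemma B.2,

$$
\kappa\mathcal D\le CC_0^{-2}(\mathcal M+\Gamma),\qquad \mathcal D\le C(\gamma\mathcal M+h\Gamma). \tag{17}
$$

Centering does not increase a second moment, so Lemma B.3 applies to $\psi=\zeta$ with $v=\sigma$. Equations (8) and (10) give $\mathcal M/d\le C(\Gamma+Tr\sigma^2+\mathcal D)$. In the first version, insert this into (11). In the second version, use (10) directly. In both cases, (8) and (17) imply

$$
\mathcal M\le C(\Gamma+\kappa Tr\sigma^2)+CC_0^{-2}\mathcal M .
$$

For large $C_0$, we conclude that $\mathcal M\le C(\Gamma+\kappa Tr\sigma^2)$.

Put $\mathcal B=r\Delta_0/\eta+\omega T(\mu_0^2+\gamma\kappa r\sigma^2)$. Lemma B.4 gives $\Gamma^\omega\le C\mathcal B+CC_0^{-1}h\Gamma$. Since $h\Gamma\le\Gamma^\omega$, a large $C_0$ yields $\Gamma^\omega\le C\mathcal B$. By (17), also $\omega\mathcal D\le C\mathcal B$.

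The independence of $V_t$ and $X_{\underline t}$, together with (7), gives

$$
r\,\mathbb E\|\nabla f(X_{\underline t})\|^2=\mathbb E\|\nabla f(X_{\underline t})V_t\|^2\le\frac{2\,\mathbb E\Gamma_t}{1-\widetilde\lambda}+2nL^2\,\mathbb E\|X_t-X_{\underline t}\|^2 .
$$

Multiply by $\omega_t$ and sum. The weights average at least $\omega/2$ over each period, so

$$
\frac{r\omega T}2\,\mathrm{Err}_T\le\frac{2\Gamma^\omega}{1-\widetilde\lambda}+2\omega\mathcal D\le\frac{C\mathcal B}{1-\widetilde\lambda}.
$$

This is (16). Substituting $\eta$ and $\mu$ gives (2). □

**Corollary B.6 (Dense perturbations).** *For fixed $\beta$ and $\lambda_{\max}<1$, and any $\epsilon>0$, MAPS applied to ZO-SGD with momentum on $\mathbb R^d$ achieves*

$$
\mathrm{Err}_T=O\Big(\sqrt{\frac{\Lambda\,\Delta_0Ld\sigma^2}T}+\frac{\Lambda^2\Delta_0Ld}T\Big).
$$

*Proof.* Take $n=r=\nu=1$ and $V_t=1$. Then $\chi\le2$ and $H=O(\Lambda)$. □

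## C LOWER BOUND

We prove Theorem 4.4. A small learning rate cannot cross the initial gap, and a large one leaves too much noise. Lemma B.3 shows that guidance cannot strengthen the drift enough to escape both obstacles.

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on the parameters fixed in the theorem, but they are uniform in $\eta$, $\mu$ and $t$.

**The instance.** For absolute constants $C_2,C_3$ chosen below, put

$$
v^2=\frac1{C_3\kappa}\sqrt{\frac{\Delta_0Lmn\sigma^2}T},\qquad L'=\min\Big\{L,\frac{C_2\kappa v^2}{\eta\omega mn\sigma^2}\Big\},\qquad \ell=\frac v{L'} .
$$

Let $\xi$ have independent $\mathcal N(0,\sigma^2/(mn))$ entries, and define

$$
f(X)=v\sqrt{\ell^2+\|X\|^2},\qquad F(X;\xi)=f(X)+\langle\xi,X\rangle .
$$

The function $f$ is convex and $L'$-smooth, and $\|\nabla f\|\le v$. Also $\|\nabla f(X)\|^2\ge v^2/2$ when $\|X\|\ge\ell$, and $\nabla^2f(X)\succeq(L'/32)I$ when $\|X\|\le3\ell$. Note that $L'\eta=O(v^2)$ and $\eta/\ell=O(v)$.

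For every $\mu$, direct calculation gives

$$
c_t=\vartheta_t\langle g_t,S_t\rangle+\langle\xi_t,S_tV_t^\top\rangle,\qquad \vartheta_t=\frac{2f(X_t)}{f(X_t+\mu S_tV_t^\top)+f(X_t-\mu S_tV_t^\top)}\in(0,1].
$$

Hence $\|\bar g_t\|=O(v)$ and $0\le\langle g_t,\bar g_t\rangle\le\Gamma_t$. For large $T$, we also have $\mathcal M\le CTr\sigma^2$. The variables $\hat g_t$ and $N_t$ have fourth moments $O(1)$. Therefore $\delta_t$, $Z_t-X_t$ and $X_t-X_{\underline t}$ have fourth moments $O(\eta^4)$.

**The drift.** Apply (11) to $\psi=\nabla f$, with $L'$ in place of $L$. Then $\gamma=O(v^2)$ and $\mathcal D=O(Tv^4)$. For large $T$, we obtain

$$
\sum\mathbb E\Gamma_t\le C_1\kappa Trv^2,
$$

where the absolute constant $C_1$ does not depend on $C_2$ or $C_3$. By (14),

$$
\mathbb E\langle\nabla f(Z_t),\delta_t\rangle\ge-\frac{\eta\omega}r\,\mathbb E\Gamma_t-O(\eta v^3).
$$

Thus, for large $T$ and every $t\le T$,

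$$
\sum_{j<t}\mathbb E\langle\nabla f(Z_j),\delta_j\rangle\ge-2C_1\kappa\eta\omega v^2T. \tag{18}
$$

Since $X_tV_t$ is a positive multiple of $g_t$, we have $\langle X_tV_t,\bar g_t\rangle\ge0$. Equation (14) with $G_t=Z_t$ then gives $\mathbb E\|Z_{t+1}\|^2\le\mathbb E\|Z_t\|^2+O(\eta^2)$. Hence

$$
\mathbb E\|Z_t\|^2\le\|X_0\|^2+O(\eta^2T). \tag{19}
$$

Now fix $C_2=2048C_1$ and $C_3=\sqrt{8C_1C_2}$.

**Large learning rates: $L'<L$.** Take $X_0=0$, and let $\pi=\frac1K\sum_{k<K}\Pr(\|X_{k\nu}\|\le\ell)$. Convexity and the Hessian bound give

$$
f(Z_{t+1})-f(Z_t)-\langle\nabla f(Z_t),\delta_t\rangle\ge\frac{L'}{64}\Big(\|\delta_t\|^2\,\mathbf 1\{\|Z_t\|\le2\ell\}-\frac{\|\delta_t\|^4}{\ell^2}\Big).
$$

Keeping only the variance due to $\xi_t$ in (13), and using $\mathbb E_t\|S_t\|^2=d$, we get

$$
\mathbb E_t\|\delta_t\|^2\ge\frac{\eta^2\omega_t^2}{r^2}\cdot\frac{\sigma^2}{mn}\cdot n^2\,\mathbb E_t\|S_t\|^4\ge\eta^2\omega_t^2mn\sigma^2 .
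$$

Moreover, $\Pr(\|Z_t-X_{\underline t}\|>\ell)=O(v^2)$ and $\mathbb E\|\delta_t\|^4/\ell^2=O(\eta^2v^2)$. The average of $\omega_t^2$ over a period is at least $\omega^2/4$. Sum over $t$, and use (18) and $L'\eta\omega mn\sigma^2=C_2\kappa v^2$. This yields

$$
\mathbb Ef(Z_T)-f(0)\ge C_1\kappa\eta\omega v^2T\,\big(8\pi-2-o(1)\big).
$$

By (19), the left side is at most $v\,\mathbb E\|Z_T\|=O(v\eta\sqrt T)$. This is $o(\eta v^2T)$, because $v\sqrt T\to\infty$. Hence $\pi\le1/2$ for large $T$, and $\mathrm{Err}_T\ge v^2/4$.

**Small learning rates: $L'=L$.** Now $\eta\omega\le C_2\kappa v^2/(Lmn\sigma^2)$. Thus $\eta^2T=O(1)$, and the right side of (18) is at least $-\Delta_0/4$. Choose $\|X_0\|=\Delta_0/v$, so that $f(X_0)-\inf f\le\Delta_0\le f(X_0)$.

Convexity and (18) give $\mathbb Ef(Z_t)\ge3\Delta_0/4$, and therefore $\mathbb E\|Z_t\|\ge\frac34\|X_0\|-\ell$. Here $\|X_0\|\to\infty$, while $\ell$ and $\eta$ tend to zero. Together with (19), this shows that for large $T$ and all $t<T$,

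$$
\mathbb E\|X_t\|\ge\tfrac12\|X_0\|+\ell,\qquad \mathbb E\|X_t\|^2\le2\|X_0\|^2 .
$$

Cauchy–Schwarz gives $\Pr(\|X_t\|>\ell)\ge1/8$, so $\mathrm{Err}_T\ge v^2/16$.

In both cases the instance satisfies Assumption 4.1 and $\mathrm{Err}_T\ge v^2/16$. This proves Theorem 4.4. □
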